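\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,float,enumitem,mdframed,hyperref}
\setlist{topsep=2pt,itemsep=1pt}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}[theorem]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\tx}{\mathsf{tx}}
\newcommand{\pk}{\mathsf{pk}}
\newcommand{\Hh}{\mathtt{H}}
\newcommand{\Gg}{\mathtt{G}}
\newcommand{\Cro}{C_{\mathsf{ro}}}
\newenvironment{claimproof}{\par\noindent\textit{Proof of Claim~\theclaim.} }{\hfill$\dashv$\par\medskip}

\title{On the Fixed Cost of Proof-of-Work Mining under Churn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proof-of-work (PoW) miner has to read the network in order to prepare its puzzle instance. This cost does not depend on its hashing power, and a pool pays it only once. Stouka and Zacharias showed that sharing it sustains a fully centralized pool in FruitChain, and asked for fair PoW protocols that discourage pools.

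We determine how many such reads are unavoidable. Our model is synchronous, with a random oracle, known bounds on hashing power, static corruption, and clients that may join at any time. Honest miners join and leave on a schedule that is fixed in advance but hidden from them. Suppose that there are $n$ honest miners and that the adversary holds a constant fraction $\beta$ of the power, where $\frac1{k+2}<\beta<\frac1{k+1}$ for an integer $k\ge1$. For secure ledgers with polylogarithmic latency and warm-up time, the optimal expected number of reads per miner in $N$ rounds, on the worst schedule, is $N^{1/k}+N/n$ up to polylogarithmic factors. The lower bound covers every protocol and puzzle in the model. The matching protocol uses signatures and is fair over sufficiently long windows.

Thus, when all reads have the same price and communication inside a pool is free, the cost-sharing incentive has a threshold at $\beta=\frac13$. Above it, every secure protocol lets a large pool save an amount per member and round that does not shrink as $n$ and $N$ grow, for given latency and warm-up time. Below it, solo mining in our protocol is a coalition-safe equilibrium whose error per member and round tends to zero.
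\end{abstract}

\section{Introduction}\label{sec:intro}

The miners of a proof-of-work (PoW) blockchain pay two kinds of cost. Hashing is a variable cost, proportional to the reward that it brings. Following the network and assembling the instance to be hashed is a fixed cost, the same for a small miner as for a large one. In Bitcoin~\cite{backbone} and FruitChain~\cite{fruit}, every miner pays it continually.

Stouka and Zacharias~\cite{SZ} showed that this cost suffices for centralization. FruitChain removes reward variance as a reason to join a pool. Even so, a single pool whose leader prepares everyone's instance is an equilibrium with virtual payoffs (EVP, see~\cite{EVP}). They asked for PoW puzzles that discourage pools and still support a fair protocol, and considered non-outsourceable and non-parallelizable puzzles as starting points. Behind their question lies a more basic one. \emph{Is the fixed cost a feature of the protocols we happen to use, or does security require it?}

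\medskip
\emph{Our results.}
The answer depends on the fraction $\beta$ of adversarial power that the protocol tolerates. We call one read of the network a \emph{refresh} and, as in~\cite{SZ}, give it a flat price. Our model is synchronous, has a random oracle and static corruption, and gives the protocol bounds on the honest and adversarial power. A protocol must serve clients that join late. It must also survive \emph{churn}: honest miners may be replaced without notice, according to a schedule fixed in advance, and a newcomer counts towards the honest power after a warm-up period.

For polylogarithmic latency and warm-up, the optimal number of refreshes per miner in $N$ rounds is as follows, up to polylogarithmic factors. We omit an additive term $N/n$, which is proportional to the miner's share of the power and is therefore not a fixed cost.
\[
\begin{array}{c|cccc}
\beta & (\frac13,\frac12) & (\frac14,\frac13) & (\frac15,\frac14) & (\frac1{k+2},\frac1{k+1})\\[3pt]\hline
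\rule{0pt}{12pt}\text{refreshes} & N & N^{1/2} & N^{1/3} & N^{1/k}
\end{array}
\]
The endpoints of these intervals remain open. In more detail:
\begin{enumerate}
\item For every $k$ and every constant $\beta<\frac1{k+1}$, we use signatures to build a secure ledger $\Pi_k$ in which a miner makes $O(N^{1/k})$ periodic refreshes (Theorem~\ref{th:upper}). These involve no validation. The remaining refreshes are made by puzzle winners, and average polylogarithmically many per round over the whole network.
\item We prove a matching lower bound for all protocols in the model (Theorem~\ref{th:lower}). It assumes nothing about the puzzle or the consensus rule. For $\beta>\frac13$, the cost is incurred even in the execution where nobody joins, leaves or misbehaves.
\item With a fixed reward per fruit, $\Pi_k$ is fair over long windows. If hashing is profitable and $k\ge2$, then solo mining is an EVP whose error per coalition member and round vanishes as $n$ and $N$ grow (Theorem~\ref{th:evp}).
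\item For $\beta>\frac13$, no protocol achieves this at a given latency and warm-up, whatever its reward rule (Theorem~\ref{th:pool}). Here, as in~\cite{SZ}, communication inside a pool is free.
\end{enumerate}

The threshold $\frac13$ has a simple source. The work of a miner that is not reading the network can be computed ahead of time. An adversary with slightly more than the power of $n/2$ miners plays $n/2$ veterans faithfully, but runs them a little faster than the clock. Once it has built up a lead, its hardware is free to play $n/2$ newcomers as well. For a while it looks exactly like $n$ honest miners, half of whom have just arrived, and a live protocol must let such a population confirm transactions. With $k+1$ nested generations, the adversary appears $k+1$ times larger than it is. Our protocol limits this amplification to essentially $k$.

\medskip
\emph{Other related work.}
Cost-sharing pools are analyzed for Bitcoin in~\cite{EVP} and for FruitChain in~\cite{SZ}. Kwon et al.~\cite{kwon} and Arnosti and Weinberg~\cite{AW} derive concentration from assumptions on costs and rewards, whereas we derive the cost from the security requirement. Miller et al.~\cite{miller} obstruct pools by letting workers steal rewards. Refresh complexity resembles awake complexity~\cite{CGP}, which Mirault and Robinson~\cite{MR} study for permissioned consensus with crash faults. Our miners, however, keep hashing while they are not listening. We know of no earlier trade-off between the resilience of PoW consensus and the number of reads.

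Several of our ingredients are known.
\begin{itemize}
\item Using a puzzle solution as a right to sign later goes back to Bitcoin-NG~\cite{NG} and hybrid consensus~\cite{hybrid}. Fruits and 2-for-1 mining come from~\cite{fruit,backbone}.
\item Making a puzzle fresh by hashing a set that contains an honest message appears in~\cite{AD}. It also appears in Sieve~\cite{sieve}, which filters out work hoarded in the past and has every node receive messages in every step. The $\frac13$ bound in~\cite{sieve} belongs to its voting layer and is unrelated to ours.
\item Our voting rules adapt graded agreement with changing committees~\cite{algorand,abraham,MMR}.
\item The last step of the lower bound is the usual argument about a client that joins late~\cite{sleepy,sridhar}. Concentrating a limited rate into a short burst is reminiscent of temporal lensing~\cite{lensing}.
\end{itemize}
The new elements are the nested simulation that gives the lower bound and the hierarchy of ticket classes that meets it.

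\section{Framework}\label{sec:framework}

\subsection{Notation}
The security parameter is $\kappa$, and $\lambda=\lceil\log^2\kappa\rceil$. Thus $e^{-\Omega(\lambda)}=\negl(\kappa)$. The positive integers $N,n,t,q$ are polynomially bounded in $\kappa$, and $t\le n$. Here $n$ counts honest miners only, so $\beta=t/(n+t)$. A \emph{log} is a sequence of transactions. A log \emph{extends} each of its prefixes, including itself. Two logs are \emph{compatible} if one extends the other.

\subsection{Protocol Execution Model}
We add churn to the oracle-cost model of~\cite{backbone,SZ}. An execution has rounds $1,\dots,N$. A protocol consists of two probabilistic polynomial-time (PPT) programs, one for miners and one for clients. Both know the parameters and the current round. The adversary and the environment are non-uniform PPT.

\emph{Miners.} A \emph{schedule} assigns to each honest miner the interval of rounds in which it is present. It is fixed before the execution and is known to the adversary but not to the honest parties. A miner arrives with independent coins and no other private state, leaves without notice, and is never corrupted. Its \emph{age} is the number of rounds since it arrived, starting from $0$. Given a \emph{warm-up} $w$, a miner is \emph{established} if it arrived in round $1$ or has age at least $w$. A schedule is \emph{admissible} if in every round at most $4n$ miners are present, of which at least $n$ are established.

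\emph{Hashing.} In each round, a miner may make $q$ queries to a random oracle $\Hh$, at cost $\Cro$ each. The adversary may make $tq$ queries. As in~\cite{PSS}, checking a claimed pair $(x,\Hh(x))$ is free. So is all other computation, including a second random oracle $\Gg$ with $\kappa$-bit outputs that serves for digests.

\emph{Communication.} Miners diffuse messages for free, and the environment diffuses transactions, which are arbitrary strings. The adversary sees each message immediately. A miner receives messages only by making a \emph{refresh}, at cost $C$ and at most once per round. A refresh in round $r$ returns an unordered set, without senders or sending times. The set contains everything that honest miners and the environment diffused before round $r$, together with any messages the adversary adds. The union of the sets that a party has received is its \emph{view}. A refresh corresponds to the calls to $\mathcal O_{\mathsf{lc}},\mathcal O_{\mathsf{fs}},\mathcal O_{\mathsf{tx}}$ in~\cite{SZ}.

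\emph{Clients.} The environment may start a client in any round. A client neither mines nor sends messages. In each round it refreshes for free and outputs a log.

\subsection{Security and Refresh Complexity}

\begin{definition}[Security]\label{def:secure}
A protocol is \emph{$(n,t)$-secure with latency $L$ and warm-up $w$} if, for every admissible schedule, adversary and environment, the following hold with probability $1-\negl(\kappa)$.
\begin{enumerate}
\item \emph{Consistency:} any two logs output by clients, in any rounds, are compatible.
\item \emph{Liveness:} if a client started by round $r-L$, then its log in round $r$ contains every transaction diffused by the environment or an honest miner by round $r-L$.
\end{enumerate}
\end{definition}

An execution is \emph{benign} if the adversary does nothing and the environment issues no transactions. The \emph{static schedule} has $n+t$ miners, all present throughout.

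\begin{definition}[Refresh complexity]
The \emph{refresh complexity} $S(\Pi)$ is the largest expected number of refreshes by one miner in a benign execution of $\Pi$, over all admissible schedules and all miners. We write $S_0(\Pi)\le S(\Pi)$ for this expectation under the static schedule.
\end{definition}

Counting only benign executions strengthens the lower bound. Our upper bound holds against every adversary.

\subsection{Coalition-safe Equilibria with Virtual Payoff}
For incentives we use the static setting of~\cite{SZ}, with $n+t$ miners. Each member of a coalition keeps its $q$ queries per round, and members communicate with each other for free. The coalition's \emph{profit} is the reward that a client's final log assigns to it, minus the cost of its queries and refreshes. Rewards and prices are polynomially bounded. Let $U^{\max}$ and $U^{\min}$ be the largest and smallest profit over the clients present in round $N$, of which there is at least one. We need only the additive case of the notion of~\cite{EVP}.

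\begin{definition}[EVP]\label{def:evp}
A protocol is a \emph{$(t,0,\epsilon')$-EVP} if, for every environment, every coalition of at most $t$ miners and every PPT deviation, we have $U^{\max}(\mathcal E_{\mathsf{dev}})\le U^{\min}(\mathcal E_{\mathsf{hon}})+\epsilon'$ with probability $1-\negl(\kappa)$. In the execution $\mathcal E_{\mathsf{dev}}$ the coalition deviates, and in $\mathcal E_{\mathsf{hon}}$ every miner runs the protocol on its own.
\end{definition}

\section{The Protocol $\Pi_k$}\label{sec:protocol}

\subsection{Overview}
A puzzle contains a public key and a recent unpredictable value, but no transactions. A solution is a \emph{ticket}, which lets its owner vote in one round. The hash value selects that round uniformly from a window, so work cannot be aimed at a particular round of the window.

There are $k$ classes of tickets, whose windows grow geometrically. A newcomer uses the shortest window, so that it contributes almost at once, and it must refresh often. As it ages, it moves gradually to longer windows and refreshes less. The move is slow enough that its expected number of tickets per round never drops noticeably. The adversary can aim each of the $k$ classes at the same round, and we show that it can do little more.

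\subsection{Parameterization and Basic Concepts}
Fix an integer $k\ge1$ and a constant $\alpha\in(0,\frac14)$. Hidden constants may depend on both. Let $p_f\in(0,1]$, and set
\[
w=\lceil 6k/\alpha\rceil,\qquad M=\lceil N^{1/k}\rceil,\qquad W_j=wM^j\quad(0\le j<k),\qquad W=W_{k-1},
\]
\[
p=\frac{\lambda}{nq},\qquad \theta=(1-2\alpha)\lambda,\qquad L=5\lambda+w+6.
\]
To start the protocol we use the reduced thresholds $\theta_0=0$ and $\theta_r=\theta\min\{1,(r-1)/w\}$ for $r\ge1$.

\begin{definition}[Tickets and fruits]
A mining query has the form $x=(j,s,d,\pk,\eta)$. It consists of a \emph{class} $j\in\{0,\dots,k-1\}$, an integer \emph{anchor} $s\ge0$, a digest $d$, a public key and a nonce. Parse $\Hh(x)$ as three $\kappa$-bit numbers $u_1,u_2,u_3\in[0,1)$. The pair $(x,\Hh(x))$ is
\begin{itemize}
\item a \emph{ticket for round} $s+1+\lfloor W_ju_1/p\rfloor$, if $u_1<p$;
\item a \emph{leader ticket}, if it is a ticket and $u_2<\alpha/\lambda$;
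\item a \emph{fruit}, if $u_3<p_f$.
\end{itemize}
\end{definition}

We ignore the negligible rounding errors. A query thus gives a ticket for each of the rounds $s+1,\dots,s+W_j$ with probability $p/W_j$, and these events are disjoint.

A message \emph{under} a ticket consists of the ticket, a content, and a signature on both that verifies with the ticket's key. A \emph{beat of round $r$} is a message with content ``beat'' under a ticket for round $r$. A \emph{bundle} is a set of strings that have the format of beats, whether or not they verify.

\begin{definition}[Validity]\label{def:valid}
Relative to a collection $\mathcal B$ of bundles:
\begin{enumerate}
\item a ticket or fruit with anchor $s$ and digest $d$ is \emph{valid} if $\mathcal B$ contains an $s$-stamp $B$ with $\Gg(B)=d$;
\item a bundle is an \emph{$s$-stamp} if it contains beats of round $s$ under at least $\theta_s$ distinct valid tickets.
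\end{enumerate}
\end{definition}

The recursion terminates because a ticket for round $s$ has an anchor smaller than $s$. Validity is preserved when $\mathcal B$ grows. Each party evaluates it relative to the bundles in its view.

\begin{definition}[Certified logs]
A log $\Lambda$ is \emph{certified for round $r$} in a view if the view contains votes for extensions of $\Lambda$ under at least $\theta$ distinct valid tickets for round $r$.
\end{definition}

It remains to say how a miner of age $a$ chooses its class. Let $F_0(a)=1$, $F_k(a)=0$, and
\[
F_j(a)=\min\Big\{1,\frac{a}{wW_j}\Big\}\quad(0<j<k),\qquad \pi_j(a)=F_j(a)-F_{j+1}(a)\quad(0\le j<k).
\]
Then $\pi(a)$ is a probability distribution on the classes. Let $j(a)$ be the least $j$ with $F_{j+1}(a)<1$. The function $j(a)$ is non-decreasing, and $\pi_j(a)=0$ for $j<j(a)$.

\subsection{Protocol Description}
The rounds after round $w$ are divided into \emph{epochs} of five \emph{steps}, where step $i$ of epoch $e\ge1$ is round $w+5(e-1)+i$. The protocol is given in Figure~\ref{fig:protocol}.

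\begin{figure}[H]
\begin{mdframed}\small
\underline{\emph{The miner.}} On arrival, generate a signing key pair with public key $\pk$. In round $r$, at age $a$:
\begin{enumerate}
\item \emph{Periodic refresh.} If $M^{j(a)}$ divides $a$, refresh. Let $B$ be the set of strings in the view that have the format of beats of round $r-1$. Set $(s,d)\leftarrow(r-1,\Gg(B))$. Nothing is verified here.
\item \emph{Speaking.} If tickets for round $r$ were stored in earlier rounds, the miner is a \emph{speaker} and \emph{uses} these tickets. It refreshes, unless it has just done so, and diffuses every message in its view. Under each of the tickets it diffuses a beat and, if $r>w$, the messages prescribed below. It also diffuses the bundle stored with each ticket, as a transaction.
\item \emph{Mining.} Repeat $q$ times: draw $j$ from $\pi(a)$ and $\eta$ from $\{0,1\}^\kappa$, and query $\Hh(j,s,d,\pk,\eta)$. If the result is a ticket, store it with $B$. If it is a fruit, diffuse it and $B$ as transactions.
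\end{enumerate}
\underline{\emph{The voting rules.}} Steps refer to the current epoch unless stated otherwise. Ties are broken arbitrarily, and the default log is the empty one.
\begin{itemize}[leftmargin=4.5em]
\item[Step 1.] In epoch $1$, vote for the empty log. In later epochs, let the \emph{lock} be the longest log certified for step 4 of the previous epoch. Among the proposals under valid leader tickets for the previous round, select the one with the lexicographically least ticket. Vote for it if it exists and extends the lock. Otherwise vote for the lock.
\item[Step 2.] Vote for the longest log certified for step 1.
\item[Step 3.] Vote for the longest log that is certified for step 2 and is compatible with every log certified for step 1.
\item[Step 4.] Vote for the longest log certified for step 3.
\item[Step 5.] Vote for the longest log certified for step 4. Under a leader ticket, also \emph{propose} the longest log certified for step 3, followed by all transactions in the view that it lacks.
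\end{itemize}
\underline{\emph{The client.}} Output the longest log certified for the latest step 5 before the current round.
\end{mdframed}
\caption{The protocol $\Pi_k$.}\label{fig:protocol}
\end{figure}

\emph{Assignment of rewards.} A fruit with anchor $s$ is \emph{paid} in a log if some prefix of the log contains it and, relative to the bundles in that prefix,
\begin{enumerate}[label=(\roman*)]
\item the fruit is valid, and
\item no bundle of the prefix is an $s'$-stamp with $s'>s+W+L$.
\end{enumerate}
Each distinct paid fruit earns $R_f$ for its key. Condition (ii) plays the role of fruit recency in~\cite{fruit}. A fruit that is paid in a log is paid in all its extensions.

\section{Security and Cost of $\Pi_k$}\label{sec:upper}

\begin{theorem}\label{th:upper}
Let $kt\le(1-4\alpha)n$ and $nq\ge\lambda$, and let the signature scheme be existentially unforgeable under chosen-message attack. Then $\Pi_k$ is $(n,t)$-secure with latency $L=O(\lambda)$ and warm-up $w=O(1)$. Against any adversary, an honest miner makes at most $kw^2M=O(N^{1/k})$ periodic refreshes, and at most $\lambda N/n+\negl(\kappa)$ other refreshes in expectation.
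\end{theorem}

\begin{proof}
A ticket or fruit is \emph{mined} when its query is first made. It is \emph{honest} or \emph{adversarial} according to who made that query. It is \emph{timely} if it was mined in a round no earlier than its anchor. We call an execution \emph{typical} if the following hold.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item There is no collision of $\Gg$ and no forgery under an honest key. No value $\Hh(x)$ or $\Gg(B)$ occurs in a message or oracle input before $x$ or $B$ is queried. Every honest mining query is new.
\item In every round $r$, honest speakers use at least $\theta_r$ tickets.
\item For $2\le r\le w$, fewer than $\theta_r$ adversarial tickets for round $r$ are mined before round $r$. For $r>w$, fewer than $\theta$ timely adversarial tickets for round $r$ are mined by the end of round $r+5$.
\item Among any $\lambda$ consecutive step-5 rounds of the execution, some round $r$ is \emph{good}: an honest speaker uses a leader ticket in it, and no timely adversarial leader ticket for it is mined by the end of round $r+5$.
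\end{enumerate}
The adversary can mine tickets for past rounds. This is why (T3) has a deadline, and why the protocol consults only recent votes.

\begin{claim}\label{cl:typical}
The execution is typical with probability $1-\negl(\kappa)$.
\end{claim}
\begin{claimproof}
Property (T1) follows from unforgeability and a union bound over polynomially many guesses of $\kappa$-bit strings. Up to a negligible error, we may therefore answer every new query with fresh randomness and let verification reject every pair that has not been queried. The anchor and class distribution of each honest query are determined by the schedule. Hence the classes and hash values of the honest queries are independent across queries.

\emph{Honest tickets.} Consider a miner of age $a$, and let $a'$ be the largest multiple of $M^{j(a)}$ that is at most $a$. Since $j(a')\le j(a)$, the miner made a periodic refresh at age $a'$. It uses only classes $j\ge j(a)$. So an honest class-$j$ query made in round $r'$ has an anchor $s$ with
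\begin{equation}\label{eq:anchor}
r'-W_j/w\le s<r'.
\end{equation}

Let $r>w$, and consider a miner that is established in round $r$. Its age is some $a\ge w$. Fix a class $j$ and an integer $i$ with $1\le i\le(1-\frac1w)W_j$. By~\eqref{eq:anchor}, a class-$j$ query in round $r-i$ gives a ticket for round $r$ with probability $p/W_j$. Setting $\pi_j=0$ at negative ages, we have
\begin{equation}\label{eq:slow}
\pi_j(a-i)\ge\pi_j(a)-1/w.
\end{equation}
For $i\le a$, this holds because $F_j(a-i)\ge F_j(a)-1/w$ and $F_{j+1}(a-i)\le F_{j+1}(a)$. For $i>a$, we must have $j\ge1$ and $a<W_j$, so $\pi_j(a)\le F_j(a)<1/w$. Summing over $i$ and $j$, the expected number of tickets that the miner uses in round $r$ is at least
\[
\sum_{j<k}\Big(1-\frac1w\Big)W_j\cdot q\Big(\pi_j(a)-\frac1w\Big)\frac{p}{W_j}
=\Big(1-\frac1w\Big)\Big(1-\frac kw\Big)pq\ge(1-\alpha)pq .
\]
There are at least $n$ established miners, so the total mean is at least $(1-\alpha)\lambda$.

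For $2\le r\le w$, the established miners all arrived in round $1$. Each of their earlier queries has class $0$ with probability at least $1-1/w$, and then gives a ticket for round $r$ with probability $p/w$. The mean is thus at least $(1-\alpha)\lambda(r-1)/w$. As $\theta_1=0$, property (T2) follows from bound (C2) of Appendix~\ref{app:chernoff}.

\emph{Adversarial tickets.} A timely class-$j$ ticket for round $r$ has anchor at least $r-W_j$, so it is mined in round $r-W_j$ or later. A query made in round $r'$ therefore gives a timely ticket for round $r$ with conditional probability at most $\sum_{j:\,r'\ge r-W_j}p/W_j$. Whatever the adversary does, the sum of these probabilities over its queries up to round $r+5$ is at most
\begin{equation}\label{eq:adv}
tq\sum_{j<k}(W_j+6)\frac p{W_j}\le\frac{kt}{n}\Big(1+\frac6w\Big)\lambda\le(1-4\alpha)(1+\alpha)\lambda\le(1-3\alpha)\lambda .
\end{equation}
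For $2\le r\le w$, the adversary makes at most $(r-1)tq$ queries before round $r$, and each gives a ticket for round $r$ with probability at most $p/w$. The sum is at most $(1-4\alpha)\lambda(r-1)/w$. Now (T3) follows from (C1) and a union bound, since timely tickets exist only for $r\le N+W$.

\emph{Leaders.} Fix $\lambda$ consecutive step-5 rounds. Let $Z_i$ indicate that no honest leader ticket is used in the $i$-th of them. In each of these rounds, the mean number of honest leader tickets used is at least $y=\alpha(1-\alpha)$. The queries are independent and each gives at most one ticket. So for every index set $I$,
\[
\Pr[Z_i=1\text{ for all }i\in I]\le e^{-y|I|},\qquad\text{where}\quad e^{-y}\le1-y+y^2/2\le1-\alpha+\tfrac32\alpha^2 .
\]
By (C3), except with probability $e^{-\Omega(\lambda)}$, more than $\alpha(1-2\alpha)\lambda$ of the rounds have an honest leader. By~\eqref{eq:adv}, the conditional probabilities of the adversarial leader tickets considered in (T4) sum to at most $\alpha(1-3\alpha)\lambda$ over these rounds. By (C1), fewer than $\alpha(1-2\alpha)\lambda$ such tickets exist, except with probability $e^{-\Omega(\lambda)}$. Hence some round is good.
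\end{claimproof}

We now fix a typical execution. The remaining security argument is deterministic.

\begin{claim}\label{cl:fresh}
(a) Relative to the collection of all bundles that occur in the execution, no $s$-stamp occurs before round $s$, and every valid ticket or fruit is timely.

(b) A ticket used, or a fruit mined, by an honest miner in round $r$ is valid relative to the bundles that honest miners diffuse as transactions by round $r$.
\end{claim}
\begin{claimproof}
For (a), we use induction on the anchor $s$. The cases $s\le1$ are trivial. Suppose that an $s$-stamp occurs before round $s$. It contains beats of round $s$ under at least $\theta_s$ valid tickets, and by (T1) these were mined before round $s$. None is honest, since an honest miner signs under a ticket for round $s$ only in round $s$. Their anchors are smaller than $s$, so they are timely by induction. This contradicts (T3).

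Next, the query of a valid ticket or fruit with anchor $s$ contains $\Gg(B)$ for an $s$-stamp $B$. By (T1), $B$ occurred before that query. So the query was made in round $s$ or later.

For (b), we use induction on $r$. The miner diffuses the bundle belonging to the anchor $s<r$. It collected this bundle in round $s+1$, so the bundle contains all honest beats of round $s$. There are at least $\theta_s$ of them by (T2), and their tickets are valid by induction.
\end{claimproof}

For $r>w$, any honest party that refreshes in one of the rounds $r+1,\dots,r+5$ therefore has a view with the following properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item If $\Lambda$ is certified for round $r$, then some honest speaker of round $r$ voted for an extension of $\Lambda$.
\item If all honest speakers of round $r$ voted for extensions of $\Lambda$, then $\Lambda$ is certified for round $r$. In particular, the empty log is certified.
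\item If $\Lambda$ was certified for round $r$ in the view of an honest speaker of an earlier round than the present one, then it is certified in this view too.
\end{enumerate}
Property (P1) follows from Claim~\ref{cl:fresh}(a), (T1) and (T3). Property (P2) follows from Claim~\ref{cl:fresh}(b) and (T2). Property (P3) holds because speakers diffuse their views. The protocol looks back at most five rounds, so these properties cover all its uses of certification. Below, ``certified'' always refers to such a view.

\begin{claim}\label{cl:votes}
(a) If all honest votes in step 1 of an epoch extend $\Lambda$, then so do all client outputs based on this or a later epoch.

(b) All logs certified for steps 3, 4 and 5 of one epoch are pairwise compatible.
\end{claim}
\begin{claimproof}
Suppose that all honest votes of some round extend $\Lambda$. Then $\Lambda$ is certified for that round by (P2), and every log certified for it is compatible with $\Lambda$ by (P1). So the longest certified log extends $\Lambda$. This carries the hypothesis of (a) from step 1 to step 2. In step 3, the log $\Lambda$ meets both requirements, and every other candidate is compatible with it, so the vote again extends $\Lambda$. The same argument applies to steps 4 and 5, to the outputs, and to the locks of the next epoch. A step-1 vote extends the voter's lock, so (a) follows by induction on epochs.

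For (b), let $\Lambda$ and $\Lambda'$ be honest votes in step 3. By (P1), an honest speaker of step 2 voted for an extension of $\Lambda$. Thus $\Lambda$ was certified for step 1 in that speaker's view. By (P3), it is also certified for step 1 in the view of the speaker that voted for $\Lambda'$. Hence $\Lambda'$ is compatible with $\Lambda$. Let $\Lambda^*$ be the longest honest vote of step 3. Applying (P1) to steps 3, 4 and 5 in turn shows that every log certified for one of them is a prefix of $\Lambda^*$.
\end{claimproof}

We can now prove consistency. Outputs based on the same epoch are compatible by Claim~\ref{cl:votes}(b). Let $\Lambda$ be an output based on epoch $e$. By (P1), it was certified for step 4 in the view of an honest speaker of step 5. By (P3) and Claim~\ref{cl:votes}(b), every honest lock in epoch $e+1$ extends $\Lambda$. By Claim~\ref{cl:votes}(a), all outputs based on later epochs extend $\Lambda$.

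The next claim gives liveness.

\begin{claim}\label{cl:live}
For every $r_0\le N-L$, some log is proposed by round $r_0+L$ that contains all transactions diffused by honest miners and the environment by round $r_0$, and is a prefix of every log output from round $r_0+L$ on.
\end{claim}
\begin{claimproof}
By (T4), there is a good round $r$ with $r_0<r\le r_0+w+5\lambda$. By Claim~\ref{cl:fresh} and (T1), the proposals considered by any honest speaker of round $r+1$ are exactly the honest ones. So all these speakers select the same proposal $\Lambda$, and it contains the required transactions.

Consider the lock of one such speaker. By (P1), it was certified for step 3 in the view of an honest speaker of step 4. By (P3), it was certified for step 3 in the proposer's view. By Claim~\ref{cl:votes}(b), $\Lambda$ extends it. Hence all honest speakers of round $r+1$ vote for $\Lambda$. By Claim~\ref{cl:votes}(a), all outputs from round $r+6\le r_0+L$ on extend $\Lambda$.
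\end{claimproof}

Finally, we count refreshes. The ages with $j(a)=j\le k-2$ are smaller than $wW_{j+1}=w^2M^{j+1}$, so at most $w^2M$ of them are multiples of $M^j$. The ages with $j(a)=k-1$ are smaller than $N\le M^k$, so at most $M$ of them are multiples of $M^{k-1}$. This gives at most $kw^2M$ periodic refreshes. Every other refresh uses up a ticket, and a miner finds at most $pqN+\negl(\kappa)=\lambda N/n+\negl(\kappa)$ tickets in expectation.
\end{proof}

\begin{remark}
The security proof works for any polynomially bounded $M\ge1$. A miner that stays for $T$ rounds then makes $O(M+T/M^{k-1})$ periodic refreshes. For $k\ge2$, the running fixed cost can thus be made as small as desired in exchange for a one-time cost of entry.
\end{remark}

\section{A Lower Bound for Every Protocol}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let $\Pi$ be $(n,t)$-secure with latency $L$ and warm-up $w$, and let $\ell=w+2L+2$. Fix integers $k\ge1$ and $D\ge2$, and let $m=\lceil n/(k+1)\rceil$. For all sufficiently large $\kappa$:
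\begin{enumerate}[label=(\alph*)]
\item If $n\ge k^2$ and $t\ge(1+3/D)m$, then
\[
S(\Pi)\ge\frac{(N/\ell)^{1/k}-D}{4kD^2}.
\]
For $k=1$, the same bound holds for $S_0(\Pi)$.
\item $S_0(\Pi)\ge\frac1{4n}\big\lfloor\frac N{2L+2}\big\rfloor$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (a). Write $S$ for $S(\Pi)$, or for $S_0(\Pi)$ when $k=1$, and put $K=\lfloor4kDS\rfloor+1$. If the bound fails, then $(DK)^k\ell\le N$. Under this assumption we build an attack that succeeds with constant probability. If the bound failed for infinitely many $\kappa$, the attack would contradict security.

\emph{The miners.} There are $n+t-2m$ \emph{common} miners, which arrive in round $1$. There are also two \emph{sides}, $0$ and $1$. Each side has $m$ miners at each of the \emph{levels} $k,k-1,\dots,0$. We will choose nested intervals of rounds
\[
J_{k+1}\supseteq I_k\supset J_k\supseteq\dots\supseteq I_1\supset J_1,\qquad |J_j|=(DK)^{j-1}\ell,\qquad |I_j|=D|J_j| .
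\]
The miners of level $j$ arrive in the first round of $J_{j+1}$ and never leave.

\emph{The intervals.} Let $J_{k+1}=\{1,\dots,(DK)^k\ell\}$. Suppose that $J_{k+1},\dots,J_{j+1}$ have been chosen, where $j\ge1$. Let $\mathcal Q_j$ be the benign execution with the common miners and levels $k,\dots,j$ of both sides, in which nobody leaves. Its schedule is admissible. Indeed, $n+t$ miners arrive in round $1$, and at most $n+t+2(k-1)m\le4n$ are ever present, because $n\ge k^2$ implies $(k-1)m\le n$. Note that $\mathcal Q_k$ has the static schedule.

In $\mathcal Q_j$, the $2m$ miners of level $j$ make at most $2mS$ refreshes in expectation. Cut $J_{j+1}$ into $K$ equal intervals. Let $I_j$ be one in which these miners make at most $2mS/K$ refreshes in expectation. Let $J_j$ consist of the last $|I_j|/D$ rounds of $I_j$.

\emph{The split experiment.} Let $r_0$ be $w$ rounds after the first round of $J_1$, so that $J_1$ ends in round $r_0+2L+1$. In the experiment $\mathcal X$, all the miners above run $\Pi$ with the same oracles, and the following happens.
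\begin{enumerate}
\item The common miners leave after round $r_0-1$.
\item In round $r_0$, each side $\sigma$ gains a client $c_\sigma$ and diffuses an independent uniform transaction $\tx_\sigma\in\{0,1\}^\kappa$.
\item In rounds $r_0,\dots,r_0+L$, a refresh on side $\sigma$ returns the messages diffused before round $r_0$ and those diffused by side $\sigma$ in earlier rounds. In every other round, a refresh returns all messages diffused in earlier rounds.
\item A client $c^*$ starts in round $r_0+L+1$.
\end{enumerate}
Call a miner of level $j\ge1$ \emph{awake} if it refreshes during $I_j$ in $\mathcal X$, and \emph{dormant} otherwise. Let $A$ be the total number of awake miners.

\begin{claim}\label{cl:awake}
$\Pr[A\le m/D]\ge\frac12$.
\end{claim}
\begin{claimproof}
Run $\mathcal X$ and $\mathcal Q_j$ with the same coins and oracles. They agree before $I_j$, since all their differences begin in $J_j$ or later. From the start of $I_j$ until its next refresh, a miner's behavior depends only on its state, its coins, the clock and the oracles. So a miner of level $j$ refreshes during $I_j$ in $\mathcal X$ if and only if it does so in $\mathcal Q_j$. Hence $E[A]\le k\cdot2mS/K\le m/(2D)$, and Markov's inequality applies.
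\end{claimproof}

\emph{The two real executions.} For $\sigma\in\{0,1\}$, we define an execution $\mathcal W_\sigma$. Its honest miners are the common miners and the miners of side $\sigma$, scheduled as in $\mathcal X$. The environment issues $\tx_\sigma$ and starts $c_\sigma$ and $c^*$. This schedule is admissible. Before round $r_0$, there are $n+t-m\ge n$ honest miners that arrived in round $1$. From round $r_0$ on, there are $(k+1)m\ge n$ honest miners of age at least $w$. At most $n+t+(k-1)m\le3n$ are ever present.

The adversary samples $\tx_{1-\sigma}$ and simulates the miners of side $1-\sigma$ until $J_1$ ends. It adds their messages to the honest parties' refreshes exactly as in $\mathcal X$. It spends its $tq$ queries in each round as follows.
\begin{enumerate}[label=(\roman*)]
\item It first makes those queries of the simulated miners that belong to the current round and have not been made yet. It gives up if they exceed its budget.
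\item If the round lies in $I_j\setminus J_j$, it uses the remaining budget to run the simulated miners of level $j$ ahead of the clock. It advances each one until that miner requests a refresh in a future round or reaches the end of $I_j$. Messages computed in advance are held until their proper round.
\end{enumerate}

\begin{claim}\label{cl:simulate}
Couple $\mathcal X,\mathcal W_0,\mathcal W_1$ through the same coins, oracles and transactions. If $A\le m/D$, then both $\mathcal W_0$ and $\mathcal W_1$ agree with $\mathcal X$ until $J_1$ ends.
\end{claim}
\begin{claimproof}
The oracle is a fixed function, so its answers do not depend on when they are obtained. It therefore suffices to show that the adversary does not give up. We prove the following by downward induction on $j=k,\dots,0$:
\begin{quote}
When $J_{j+1}$ begins, the adversary has not given up, and for every $i>j$ it has made all the queries that its dormant miners of level $i$ make during $I_i$.
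\end{quote}
For $j=k$ there is nothing to prove. Assume the statement for $j$. Consider the rounds of $J_{j+1}$ before $J_j$ begins, or all of $J_1$ if $j=0$. These rounds lie in every $I_i$ with $i>j$, and no miner of level below $j$ has arrived. So rule (i) concerns only the $m$ miners of level $j$ and at most $A$ awake miners of higher levels. It needs at most $(m+A)q\le tq$ queries per round, and the adversary does not give up.

Now let $j\ge1$, and suppose that a dormant miner of level $j$ still has an outstanding query in $I_j$ when $J_j$ begins. This miner requests no refresh in $I_j$, so rule (ii) could always have advanced it. Hence the adversary used its whole budget in every round of $I_j\setminus J_j$. At most $Aq$ queries per round went to higher levels. The number spent on level $j$ is therefore at least
\[
(t-A)\,q\Big(1-\frac1D\Big)|I_j|\ge\Big(1+\frac2D\Big)\Big(1-\frac1D\Big)mq|I_j|\ge mq|I_j| .
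\]
But the $m$ miners of level $j$ make at most $mq|I_j|$ queries during $I_j$, so none can be outstanding. This completes the induction. The case $j=0$ covers $J_1$.
\end{claimproof}

\emph{The contradiction.} In $\mathcal X$, let $\Lambda_\sigma$ be the output of $c_\sigma$ in round $r_0+L$, and let $\Lambda^*$ be the output of $c^*$ in round $r_0+2L+1$. The log $\Lambda_\sigma$ has polynomial size and is independent of $\tx_{1-\sigma}$. So, except with negligible probability, it does not contain $\tx_{1-\sigma}$.

Suppose that this holds for both sides, that $A\le m/D$, and that consistency and liveness hold in both $\mathcal W_0$ and $\mathcal W_1$. By Claim~\ref{cl:simulate}, for each $\sigma$ the logs $\Lambda_\sigma$ and $\Lambda^*$ are compatible and both contain $\tx_\sigma$. Since $\Lambda^*$ contains $\tx_{1-\sigma}$ and $\Lambda_\sigma$ does not, $\Lambda_\sigma$ is a prefix of $\Lambda^*$. Thus $\Lambda_0$ and $\Lambda_1$ are compatible. This is impossible, because each contains a transaction that the other lacks. By Claim~\ref{cl:awake}, security fails in one of $\mathcal W_0,\mathcal W_1$ with probability at least $\frac14-\negl(\kappa)$. For $k=1$, the only benign execution that we used is the static one. This proves (a).

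For (b), take $K'=\lfloor N/(2L+2)\rfloor$ disjoint intervals of $2L+2$ rounds. If $S_0(\Pi)<K'/(4n)$, then the $n+t\le2n$ miners of the static benign execution make fewer than $K'/2$ refreshes in expectation. So there is an interval $\{r_0,\dots,r_0+2L+1\}$ in which, with probability at least $\frac12$, no miner refreshes. Repeat the split experiment on this interval, with all $n+t$ miners common and none leaving. Each side now consists only of its client and its transaction, and the miners' messages reach both sides. Whether some miner refreshes in the interval is unaffected by this change. If none does, the miners' messages do not depend on the two transactions. The adversary of $\mathcal W_\sigma$ need only deliver $\tx_{1-\sigma}$ from round $r_0+L+1$ on, and the same contradiction follows.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $n/t$ be a constant with $k<n/t<k+1$, that is, $\frac1{k+2}<\beta<\frac1{k+1}$. Let $n\ge\lambda$ and $N\ge\kappa$, and assume that secure signatures exist. Among $(n,t)$-secure protocols whose latency and warm-up are polylogarithmic in $\kappa$, the optimal refresh complexity is $N^{1/k}+N/n$, up to factors polylogarithmic in $\kappa$.
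\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:upper} with a small enough constant $\alpha$, and Theorem~\ref{th:lower} with a large enough constant $D$.
\end{proof}

\section{Solo Mining as an EVP}\label{sec:evp}

We now translate the two bounds into statements about pools. Part (a) of the next theorem is fairness in the sense of~\cite{fruit}, with windows measured in rounds.

\begin{theorem}\label{th:evp}
Assume the hypotheses of Theorem~\ref{th:upper}, and let $N\ge L$. Then $\Pi_k$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Let there be $n$ honest miners, all present throughout, and any adversary. Fix a set of $h$ honest miners, a constant $\delta\in(0,1)$, and rounds $r_1<r_2\le N$ with
\[
T:=r_2-r_1\ge\max\Big\{\frac{12(W+L)}\delta,\ \frac\lambda{\delta^2p_fqh}\Big\}.
\]
Let $\Lambda_1,\Lambda_2$ be logs output in rounds $r_1,r_2$. With probability $1-\negl(\kappa)$, the set owns at least a fraction $(1-\delta)\frac h{n+t}$ of the fruits that are paid in $\Lambda_2$ but not in $\Lambda_1$.
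\item If $p_fR_f\ge\Cro$, then $\Pi_k$ is a $(t,0,\epsilon')$-EVP, where
\[
\epsilon'=C\Big(tkw^2M+\frac{2\lambda tN}n+2\lambda\Big)+R_f\big(p_ftqL+2\Delta\big),\qquad \Delta=\sqrt{\lambda p_ftqN}+\lambda .
\]
In particular, if $k\ge2$ and $C$, $R_f$, $p_fq$ are bounded, then $\epsilon'/(tN)\to0$ as $N/\lambda$ and $n/\lambda$ tend to infinity.
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts rest on the following claim.

\begin{claim}\label{cl:paid}
In a typical execution:
\begin{enumerate}[label=(\roman*)]
\item an honest fruit mined in round $r_0\le N-L$ is paid in every log output from round $r_0+L$ on;
\item a fruit that is paid in $\Lambda_2$ but not in $\Lambda_1$ was mined in a round of $[r_1-2(W+L),\,r_2]$.
\end{enumerate}
\end{claim}
\begin{claimproof}
For (i), take the log given by Claim~\ref{cl:live}. It contains the fruit, and its bundles make the fruit valid by Claim~\ref{cl:fresh}(b). By Claim~\ref{cl:fresh}(a), it contains no $s'$-stamp with $s'>r_0+L$. By~\eqref{eq:anchor}, the anchor $s$ of the fruit satisfies $r_0\le s+W$. So this log is a prefix that witnesses payment.

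For (ii), the upper limit follows from (T1). For the lower limit, we may assume that $r_1>2(W+L)$. A prefix of $\Lambda_2$ that witnesses payment is not a prefix of $\Lambda_1$, so by consistency it extends $\Lambda_1$. An honest speaker of round $r_1-L$ diffused an $s'$-stamp with $s'\ge r_1-L-W$. By Claims~\ref{cl:fresh}(b) and~\ref{cl:live}, $\Lambda_1$ contains this bundle together with the bundles that make it a stamp. Hence the anchor $s$ of the fruit satisfies $s+W+L\ge r_1-L-W$. The fruit is timely by Claim~\ref{cl:fresh}(a), which gives (ii).
\end{claimproof}

For (a), every fruit that the set mines in rounds $r_1+1,\dots,r_2-L$ is paid in $\Lambda_2$ by (i), and is absent from $\Lambda_1$ by (T1). By (C2), there are at least $(1-\frac\delta4)p_fqh(T-L)$ such fruits. By (ii) and (C1), the number of all newly paid fruits is at most $(1+\frac\delta4)p_fq(n+t)(T+3(W+L))$. Each estimate fails with probability $e^{-\Omega(\lambda)}$. Their ratio is at least
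\[
\frac{(1-\delta/4)(1-\delta/12)}{(1+\delta/4)^2}\cdot\frac h{n+t}\ge(1-\delta)\frac h{n+t}.
\]

For (b), consider a coalition of $c\le t$ miners. All estimates below hold with probability $1-\negl(\kappa)$. The other miners put their own keys in their queries, so by (T1) a deviating coalition is paid only for fruits that it mined. By (C1) and a union bound, for every $Q\le cqN$, its first $Q$ queries give at most $p_fQ+\Delta$ new fruits. Even if its refreshes were free, we would have
\[
U^{\max}(\mathcal E_{\mathsf{dev}})\le\max_{Q\le cqN}Q(p_fR_f-\Cro)+R_f\Delta=cqN(p_fR_f-\Cro)+R_f\Delta .
\]
If the coalition follows the protocol, it mines at least $p_fcq(N-L)-\Delta$ fruits in the first $N-L$ rounds, by (C2). All of them are paid, by (i). It makes at most $tkw^2M$ periodic refreshes, and by (C1) it finds at most $2\lambda tN/n+2\lambda$ tickets. Therefore
\[
U^{\min}(\mathcal E_{\mathsf{hon}})\ge R_f\big(p_fcq(N-L)-\Delta\big)-cqN\Cro-C\Big(tkw^2M+\frac{2\lambda tN}n+2\lambda\Big).
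\]
The difference between the two bounds is at most $\epsilon'$.
\end{proof}

The hypothesis of the next theorem holds, with a suitable constant $D$, whenever $\beta>\frac13$ is constant and $n$ is large.

\begin{theorem}\label{th:pool}
Let $t\ge(1+3/D)\lceil n/2\rceil$ for a fixed integer $D\ge2$. Let $\Pi$ be $(n,t)$-secure with latency $L$ and warm-up $w$, and let $\ell=w+2L+2$. If $\Pi$ is a $(t,0,\epsilon')$-EVP under some reward rule, then
\[
\epsilon'\ge C\Big(\frac{t\,(N/\ell-D)}{4D^2}-N\Big)-\negl(\kappa).
\]
Thus, up to a negligible term, $\epsilon'/(tN)=\Omega(C/\ell)$ once $t/\ell$ and $N/\ell$ exceed a constant depending on $D$.
\end{theorem}
\begin{proof}
Take an environment with one client and no transactions. Let $t$ miners form a pool whose leader refreshes at the start of every round. Each member runs $\Pi$, but answers its own refresh requests with the set that the leader received. With the same coins and oracles, all messages, rewards and hashing costs equal those of the static benign execution. The expected refresh cost of the coalition changes from $CtS_0(\Pi)$ to $CN$. Profits are polynomially bounded, so taking expectations in Definition~\ref{def:evp} gives $\epsilon'\ge C(tS_0(\Pi)-N)-\negl(\kappa)$. Now apply Theorem~\ref{th:lower}(a) with $k=1$.
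\end{proof}

\section{Discussion}\label{sec:discussion}

Within our model, these results answer the design question of~\cite{SZ} as far as cost sharing is concerned. Above one third, no choice of puzzle removes the saving. The pool in Theorem~\ref{th:pool} shares no keys and no rewards, so making the puzzle non-outsourceable or sequential does not affect it. Below one third, a fair protocol can reduce the saving to a vanishing amount per member and round. Pools remain possible in $\Pi_k$, and its equilibrium is approximate. Motives for pooling outside the model, such as profits from ordering transactions, are not addressed.

The flat price of a refresh is a modelling choice taken from~\cite{SZ}. Our lower bound counts reads and does not say that a read must be expensive. In $\Pi_k$, a periodic refresh only collects and hashes the beats of one round. Only speakers validate, and a speaker may have a long history to check. Over the whole network, however, speakers average $O(\lambda)$ per round regardless of $n$. This is true already for $k=1$, so the number of validating refreshes can be made independent of the number of miners at every constant $\beta<\frac12$. A finer model would charge for message length and for adversarial spam.

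Three questions remain open. The first is the refresh complexity when $n/t$ is an integer, and in particular at $\beta=\frac13$. The second is whether the upper bound survives adaptive corruption or an adaptively chosen schedule. The third is whether it survives without known bounds on the hashing power, which would require difficulty adjustment. The lower bound applies to any protocol for these harder settings that is also secure in ours.

\appendix
\section{Chernoff bounds}\label{app:chernoff}
Let $X=X_1+\dots+X_K$ be a sum of indicator variables.
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item Let $p_i$ be the conditional probability that $X_i=1$ given the past, and suppose that $\sum_ip_i\le\mu$ always. Then for every $\delta>0$,
\[
\Pr[X\ge(1+\delta)\mu]\le e^{-\delta^2\mu/(2+\delta)}.
\]
This is the usual bound, obtained from the supermartingale $\prod_{i\le j}(1+\delta)^{X_i}e^{-\delta p_i}$. In particular, $\Pr[X\ge\mu+\sqrt{\lambda\mu}+\lambda]\le e^{-\lambda/2}$.
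\item If the $X_i$ are independent and $E[X]\ge\mu$, then for every $\delta>0$,
\[
\Pr[X\le(1-\delta)\mu]\le e^{-\delta^2\mu/2}.
\]
In particular, $\Pr[X\le\mu-\sqrt{\lambda\mu}]\le e^{-\lambda/2}$ for $\mu>0$.
\item (See~\cite{PS97}.) If $\Pr[X_i=1\text{ for all }i\in I]\le\rho^{|I|}$ for every index set $I$, where $\rho\in[0,1]$, then for every $\tau>0$,
\[
\Pr[X\ge(\rho+\tau)K]\le e^{-2\tau^2K}.
\]
Indeed, for $z\ge0$ we have $E[(1+z)^X]=\sum_Iz^{|I|}E\big[\prod_{i\in I}X_i\big]\le(1+z\rho)^K$. The right side is the corresponding moment of $\mathsf{Bin}(K,\rho)$, so Hoeffding's bound for the binomial distribution applies to $X$.
\end{enumerate}

\end{document}
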